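# Statistical and Computational Limits of Adaptive Graph Structure under Feature-Aware Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with adaptive structure defend against edge attacks by unrolling an objective that denoises the features and the graph together. We study what this principle can achieve when the attacker sees the noisy features and may replace a fraction $\rho$ of the edges at every node. Suppose that the clean graph has minimum degree $d$, that the signal has roughness $\omega$ on the best fraction $h>1/2$ of each node's edges, and that the noise is independent across nodes with variance at most $\sigma^2$. For fixed $h$ and $0<\rho<(2h-1)/4$, we prove that the minimax mean squared error has order $\min\{\sigma^2,\sigma^2/d+\sigma\omega\}$. The global minimizer of a constrained joint objective has error $O(\sigma^2/d+\sigma\omega)$ on every such graph. For $\rho>(2h-1)/4$, the minimax error is at least $\sigma^2/8$ at every degree.

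We then give two barriers for node classification with binary features, a feature signal below a constant multiple of $\rho$, and no revealed labels. First, even on perfectly homophilous graphs with $N$ nodes and $d\ge\log^2N$, message passing of depth $o(\log N/\log d)$ can be made no more accurate than ignoring the graph. Second, if noisy 3-XOR is hard, the same holds for every polynomial-time classifier, on graphs where all but an arbitrarily small fraction of the nodes have homophily at least $0.58$. On both families, the error of the joint minimizer can be made arbitrarily small.

## 1 Introduction

A GNN improves on a feature-only classifier by pooling noisy features over neighboring nodes. Attacks such as Nettack (Zügner et al., 2018) and meta-attack (Zügner and Günnemann, 2019) undo this gain by changing a small part of the edge set. They choose the edges after seeing the features. An attacked neighborhood is therefore a biased sample of the noise, and averaging over more neighbors does not remove the bias.

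Existing defenses mostly follow one of two approaches. The first repairs the graph, either before training (Wu et al., 2019; Entezari et al., 2020) or during it (Jin et al., 2020). The second uses robust aggregation or robust smoothing penalties (Geisler et al., 2020; Liu et al., 2021; Hou et al., 2024). The ASGNN model of Zhang et al. (2022) connects the two. It poses one optimization problem over features and structure, and it unrolls an alternating method for this problem into layers.

This design rests on two premises: a solution of the joint problem is robust, and a modest number of layers captures that robustness. The analysis of Zhang et al. concerns stationarity, so it addresses neither premise. Meanwhile, many defenses lose most of their advantage against attacks tailored to them (Mujkanovic et al., 2022), and they can fall below a multilayer perceptron (Hou et al., 2024). Experiments cannot tell whether the attack has destroyed the information or has only made it hard to extract. Sharp guarantees are known for corrupted stochastic block models (Liu and Moitra, 2022; Hopkins et al., 2026), but they use the randomness of the clean graph.

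We examine both premises on arbitrary clean graphs. The first holds for a constrained version of the joint problem. The second fails in the worst case. Our contributions are as follows.

- **The statistical limit.** For independent noise and a per-node attack budget, we find the minimax denoising rate, up to constants depending on the budget and the homophily. We also find the exact breakdown point. The upper bound comes from the joint minimizer and needs no expansion, degree regularity, or light tails.
- **A depth barrier.** For weak binary features and no revealed labels, an attack can remove the whole benefit of a perfectly homophilous graph for every network of depth $o(\log N/\log d)$ that communicates along observed edges. This result is unconditional, for degrees $d\ge\log^2N$.
- **A computational barrier.** Assuming that noisy 3-XOR is hard, no polynomial-time defense beats the feature-only classifier on a family of instances that the joint minimizer solves. The family has the same kind of features, no revealed labels, and homophily $0.58$ outside a small set of nodes. The budget can be an arbitrarily small constant.

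In both barriers, the bound on the feature signal is tight up to a constant factor. Above it, one layer of mean aggregation succeeds.

## 2 Preliminaries and Background

Graphs are simple and undirected, have node set $\{1,\dots,N\}$, and have no isolated nodes. We identify a graph with its adjacency matrix. The clean graph is $\mathbf G$ and the observed graph is $\mathbf A$. We write $\mathcal N_{\mathbf A}(i)$ for the neighborhood of node $i$, and $\mathbf A_{\rm rw}=\mathrm{Diag}(\mathbf A\mathbf 1)^{-1}\mathbf A$. The $i$-th row of $\mathbf H\in\mathbb R^{N\times M}$ is $\mathbf H_i$. Inequalities between matrices are entrywise.

### 2.1 Graph Signal Denoising with Adaptive Structure

Many message passing schemes can be read as iterative methods for graph signal denoising (Ma et al., 2021). Zhang et al. (2022) make the structure $\mathbf S$ a second variable and consider

$$\|\mathbf H-\mathbf X\|_{\rm F}^2+\lambda\,\mathrm{Tr}\big(\mathbf H^\top(\mathbf I-\mathbf S_{\rm rw})\mathbf H\big)+\gamma\|\mathbf S-\mathbf A\|_{\rm F}^2+\mu_1\|\mathbf S\|_1+\mu_2\|\mathbf S\|_{\rm F}^2. \tag{1}$$

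We use the pairwise form of the smoothing term, and we replace the structural penalties by a constraint at each node. For $0<\tau\le1$, define

$$\mathcal S_\tau(\mathbf A)=\{\mathbf S:\ 0\le\mathbf S\le\mathbf A_{\rm rw},\ \mathbf S\mathbf 1\ge\tau\mathbf 1\},$$

$$\mathcal E(\mathbf H,\mathbf S)=\sum_{i,j}\mathbf S_{ij}\|\mathbf H_i-\mathbf H_j\|_2^2,\qquad \mathcal E_\tau(\mathbf H;\mathbf A)=\min_{\mathbf S\in\mathcal S_\tau(\mathbf A)}\mathcal E(\mathbf H,\mathbf S).$$

Thus $\mathcal E_\tau$ is the smoothing energy when every node keeps the best fraction $\tau$ of its edges.

### 2.2 Signals and Attacks

The parameters are an integer $d\ge1$ and reals $h\in(1/2,1]$, $\sigma>0$, $\omega\ge0$ and $\rho\in[0,1)$.

**Assumption 1 (Clean data).** The graph $\mathbf G$ has minimum degree at least $d$, and the signal $\mathbf F\in\mathbb R^{N\times M}$ satisfies $\mathcal E_h(\mathbf F;\mathbf G)\le N\omega^2$. Both are deterministic. The features are $\mathbf X=\mathbf F+\boldsymbol\Xi$, where the rows of $\boldsymbol\Xi$ are independent and centered, with $\mathbb E\|\boldsymbol\Xi_i\|_2^2\le\sigma^2$.

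**Assumption 2 (Feature-aware attack).** The graph $\mathbf A$ is a possibly randomized function of $(\mathbf G,\mathbf F,\mathbf X)$ such that, for every $i$,

$$|\mathcal N_{\mathbf A}(i)\cap\mathcal N_{\mathbf G}(i)|\ge(1-\rho)\max\{|\mathcal N_{\mathbf A}(i)|,|\mathcal N_{\mathbf G}(i)|\}. \tag{2}$$

At each node, at most a fraction $\rho$ of the clean edges is deleted and at most a fraction $\rho$ of the observed edges is new. Equivalently, corresponding rows of $\mathbf A_{\rm rw}$ and $\mathbf G_{\rm rw}$ are within total variation distance $\rho$. An *instance* consists of clean data and an attack. The defender knows the parameters and observes only $(\mathbf A,\mathbf X)$.

For classification we use the *binary model* with feature signal $\mu\in(0,1)$ and exceptional fraction $\eta\ge0$. Each node has a label $y_i\in\{\pm1\}$. The features $\mathbf X_i\in\{\pm1\}$ are independent with means $\mu y_i$. All but at most $\eta N$ nodes share their label with at least a fraction $h$ of their clean neighbors. This is Assumption 1 with $\mathbf F=\mu y$, $\sigma=1$ and $\omega=2\mu\sqrt\eta$.

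The *error* of a classifier is the expected fraction of misclassified nodes. The feature-only rule $\hat y_i=\mathbf X_i$ has error $(1-\mu)/2$.

## 3 The Limits of Adaptive Structure

We first bound the error of the joint minimizer and show that the bound is optimal. We then turn to local algorithms and to polynomial-time algorithms.

### 3.1 A Joint Objective That Is Robust on Every Graph

Consider the problem

$$\underset{\mathbf H\in\mathbb R^{N\times M},\ \mathbf S\in\mathcal S_{h-\rho}(\mathbf A)}{\mathsf{minimize}}\quad\|\mathbf H-\mathbf X\|_{\rm F}^2+\lambda\,\mathcal E(\mathbf H,\mathbf S). \tag{3}$$

A global minimizer exists, because the constraint set for $\mathbf S$ is compact and the objective is continuous and coercive in $\mathbf H$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\kappa=2h-1-4\rho>0$. For every $\lambda>0$, every global minimizer $(\widehat{\mathbf H},\widehat{\mathbf S})$ of Problem (3) satisfies*

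$$\frac1N\mathbb E\|\widehat{\mathbf H}-\mathbf F\|_{\rm F}^2\le\frac{8\sigma^2}{\kappa^2d}+\frac{2\sigma^2}{\kappa^2\lambda}+2\lambda\omega^2 .$$

*For $\lambda=\min\{d,\sigma/(\kappa\omega)\}$, the right side is at most $10\sigma^2/(\kappa^2d)+4\sigma\omega/\kappa$.*

*Proof.* See Appendix B. ∎

The difficulty is that the feasible set depends on the noise through $\mathbf A$. The proof shows that a signal of low energy on any admissible $\mathbf A$ is close to its own trimmed mean over the *clean* neighborhoods. This nonlinear map does not depend on the attack, and we show that it cannot fit noise much better than linear averaging can.

**Remark 4 (Classification).** In the binary model, a node misclassified by $\mathrm{sign}(\widehat{\mathbf H})$ has squared error at least $\mu^2$. Hence this classifier has error at most

$$\frac{10}{\kappa^2\mu^2d}+\frac{8\sqrt\eta}{\kappa\mu}. \tag{4}$$

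The bound does not require $\mu$ to be large compared with $\rho$.

### 3.2 The Minimax Rate and the Breakdown Point

Let $\mathfrak M$ be the infimum over estimators of the supremum of $N^{-1}\mathbb E\|\widehat{\mathbf H}-\mathbf F\|_{\rm F}^2$ over all instances, of all sizes, with parameters $(d,h,\sigma,\omega,\rho)$.

**Theorem 5.** *(i) If $0<\rho<(2h-1)/4$, there are constants $c,C>0$, depending only on $h$ and $\rho$, such that*

$$c\min\Big\{\sigma^2,\frac{\sigma^2}d+\sigma\omega\Big\}\le\mathfrak M\le C\min\Big\{\sigma^2,\frac{\sigma^2}d+\sigma\omega\Big\}.$$

*(ii) If $\rho>(2h-1)/4$, then $\mathfrak M\ge\sigma^2/8$ for every $d$, even when $\omega=0$.*

*Proof.* See Appendix D. ∎

The term $\sigma\omega$ is a cost of the attack. When $h=1$ and there is no attack, Jensen's inequality shows that $\mathbf G_{\rm rw}\mathbf X$ has risk at most $\sigma^2/d+\omega^2$. So at $\omega=\sigma/\sqrt d$, any fixed budget $\rho\in(0,1/4)$ raises the optimal risk from order $\sigma^2/d$ to order $\sigma^2/\sqrt d$.

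### 3.3 A Barrier for Shallow Message Passing

A classifier is *$K$-local* if its output at $i$ depends only on independent randomness and on the edges of $\mathbf A$ that have an endpoint within distance $K$ of $i$, together with the identities and features of their endpoints. This includes every fixed $K$-layer network that passes messages along observed edges. The width is unrestricted, and edges may be reweighted or removed in each layer.

**Theorem 6.** *Fix $0<\rho<1/4$ and $0<\mu\le\rho/3$. Let $\Delta=\Delta(N)$ and $K=K(N)\ge0$ satisfy $\Delta\ge\log^2N$ and $\Delta^{K+1}\le N^{1/7}$. There is a distribution over instances of the binary model with $h=1$, $\eta=0$, $d=\lfloor\Delta/2\rfloor$ and budget $\rho$ on which, as $N\to\infty$:*

1. *every $K$-local classifier has error at least $(1-\mu)/2-o(1)$;*
2. *the classifier of Remark 4 has error $o(1)$.*

*Proof.* See Appendix E. ∎

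### 3.4 A Barrier for Polynomial-Time Defenses

Theorem 6 leaves room for deep networks and for global operations, such as the dense structure update of ASGNN. The next result covers these as well.

A *$k$-XOR sample* for a secret $s\in\{\pm1\}^n$ with noise $\varepsilon$ is a pair $(a,\,e\prod_{j\le k}s_{a_j})$. Here $a$ is a uniform $k$-tuple of distinct indices, and $e$ is an independent sign with $\mathbb P(e=-1)=\varepsilon$.

**Assumption 7 (Noisy 3-XOR).** Fix any $\varepsilon\in(0,1/2)$ and let $s$ be uniform. Every randomized polynomial-time algorithm that is given $\lceil n\log^4n\rceil$ independent 3-XOR samples with noise $\varepsilon$ outputs $s$ with probability $o(1)$.

This is a search version of the sparse noisy parity assumption (Alekhnovich, 2003; Applebaum et al., 2010). Known polynomial-time methods need about $n^{3/2}$ samples (see Feldman et al., 2018).

**Theorem 8.** *Suppose that Assumption 7 holds. Fix $0<\rho<0.04$, a rational $0<\mu\le\rho/9$, and $\eta>0$. Put $\Delta=\lceil\log^2n\rceil$ and $N=2n\Delta$. There is a distribution over $N$-node instances of the binary model with $h=0.58$, $d=\lfloor\Delta/2\rfloor$, exceptional fraction $\eta$ and budget $\rho$ on which, as $n\to\infty$:*

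1. *every randomized polynomial-time classifier with input $(\mathbf A,\mathbf X)$ has error at least $(1-\mu)/2-o(1)$;*
2. *the classifier of Remark 4 has error at most $8\sqrt\eta/((0.16-4\rho)\mu)+o(1)$.*

*Proof.* See Appendix F. ∎

Since $\eta$ is chosen after $\rho$ and $\mu$, the second error can be made arbitrarily small. Two features of these barriers are necessary: $\mu$ must be $O(\rho)$, and the attacker must see the noise.

**Proposition 9.** *In the binary model, the one-layer rule $\mathrm{sign}(\mathbf A_{\rm rw}\mathbf X)$ has error at most*

$$\eta+\frac1{d\,((2h-1)\mu-2\rho)^2}\qquad\text{if }(2h-1)\mu>2\rho .$$

*If $\mathbf A$ is independent of $\mathbf X$ and $2\rho<2h-1$, its error is at most $\eta+[(1-\rho)(2h-1-2\rho)^2\mu^2d]^{-1}$.*

*Proof.* Let $i$ be a non-exceptional node. The variable $y_i(\mathbf G_{\rm rw}\mathbf X)_i$ has mean at least $(2h-1)\mu$ and variance at most $1/d$, and the attack changes it by at most $2\rho$. In the second case, given $\mathbf A$, the variable $y_i(\mathbf A_{\rm rw}\mathbf X)_i$ has mean at least $(2h-1-2\rho)\mu$ and variance at most $1/((1-\rho)d)$. Apply Chebyshev's inequality in both cases. ∎

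To summarize, take $h=0.58$ and $\rho<0.04$, let the degree grow, and let $\eta$ be small. The joint minimizer succeeds for every fixed $\mu>0$. Under Assumption 7, an efficient defense that succeeds on all instances needs $\mu>\rho/9$. Mean aggregation already succeeds for $\mu>12.5\rho$.

## 4 Conclusion

Under Assumptions 1 and 2, joint learning of features and structure gives the minimax denoising rate below the optimal breakdown point. For weak binary features, shallow message passing cannot realize this robustness. At moderate homophily, no polynomial-time method can realize it unless noisy 3-XOR is easy.

Our upper bound concerns Problem (3), not the particular penalties in (1). Both barriers are worst-case statements and assume that no labels of the attacked graph are revealed. It remains open whether an efficient algorithm can match Theorem 3 on all graphs when $h$ is close to $1$.

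## Appendix A. Related Work on Provable Robustness for Graph Learning

Optimizing over a signal and over the edges used to smooth it goes back to work on image restoration (Blake and Zisserman, 1987). Among GNNs, the closest designs besides ASGNN are the reweighted smoothers of Yang et al. (2021) and Hou et al. (2024), which come with descent guarantees for their objectives. Geisler et al. (2020) and Chen et al. (2021) study breakdown points of a single aggregation step, and the latter consider trimmed means. Certificates such as those of Bojchevski and Günnemann (2019) allow per-node budgets. They establish that a prediction is stable, whereas our results concern its accuracy.

For the two-community block model, efficient robust algorithms reach the detection threshold (Ding et al., 2021) and nearly optimal accuracy (Hopkins et al., 2026). Those works use global budgets and no features. Bressan et al. (2026) allow arbitrary clean graphs and find corrupted vertices through label queries. Computational barriers to robust classification of independent examples are due to Bubeck et al. (2019) and Degwekar et al. (2019). Daniely (2016) uses random XOR instances to prove hardness for threshold functions.

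Our proofs use several known tools:

- threshold decomposition of order-statistic filters (Fitch et al., 1984);
- offset complexities (Liang et al., 2015);
- contraction (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), which also underlies generalization bounds for GNNs (Esser et al., 2021);
- Le Cam's two-point method;
- coupling of neighborhoods with trees (Mossel et al., 2015);
- elimination of a shared variable from two parity samples (Blum et al., 2003).

## Appendix B. Proof of Theorem 3 (Robustness of the Joint Minimizer)

Write $\mathbf P=\mathbf G_{\rm rw}$ and $\tau=h-2\rho=(1+\kappa)/2$. We first transfer smoothness between the two graphs. We then control the noise through a trimmed mean.

**Lemma 10.** *If (2) holds and $\rho<t\le1$, then $\mathcal E_{t-\rho}(\mathbf H;\mathbf A)\le\mathcal E_t(\mathbf H;\mathbf G)$ for all $\mathbf H$. The same holds with $\mathbf A$ and $\mathbf G$ exchanged.*

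*Proof.* For $\mathbf S\in\mathcal S_t(\mathbf G)$, put $\mathbf S'=\min\{\mathbf S,\mathbf A_{\rm rw}\}$. Then $0\le\mathbf S-\mathbf S'\le(\mathbf P-\mathbf A_{\rm rw})_+$, and each row of the last matrix sums to at most $\rho$. So $\mathbf S'\in\mathcal S_{t-\rho}(\mathbf A)$ and $\mathcal E(\mathbf H,\mathbf S')\le\mathcal E(\mathbf H,\mathbf S)$. Condition (2) is symmetric in the two graphs. ∎

Let $\psi(a)=\min\{1,(a-1+\tau)_+/\kappa\}$. This function is $\kappa^{-1}$-Lipschitz and satisfies $\psi(0)=0$ and $\psi(1-a)=1-\psi(a)$. For $u\in\mathbb R^N$, let $b^{u,t}\in\{0,1\}^N$ be the indicator of $\{j:u_j>t\}$, and define

$$T(u)_i=\int_{\mathbb R}\Big[\psi\big((\mathbf Pb^{u,t})_i\big)-1\{t<0\}\Big]dt .$$

This is the mean of the central fraction $\kappa$ of the values of $u$ on $\mathcal N_{\mathbf G}(i)$. We apply $T$ to matrices column by column, and $\psi$ to vectors entrywise.

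**Lemma 11.** $\|T(\mathbf H)-\mathbf H\|_{\rm F}^2\le\kappa^{-2}\mathcal E_\tau(\mathbf H;\mathbf G)$.

*Proof.* Let $\mathbf S\in\mathcal S_\tau(\mathbf G)$. Each row of $\mathbf P-\mathbf S$ sums to at most $1-\tau$. Hence, for every set $B$ of nodes,

$$\psi\Big(\sum_{j\in B}\mathbf P_{ij}\Big)\le\kappa^{-1}\sum_{j\in B}\mathbf S_{ij}.$$

Since $u_i=\int(1\{u_i>t\}-1\{t<0\})\,dt$, we have

$$T(u)_i-u_i=\int_{u_i}^\infty\psi\Big(\sum_{j:u_j>t}\mathbf P_{ij}\Big)dt-\int_{-\infty}^{u_i}\psi\Big(\sum_{j:u_j\le t}\mathbf P_{ij}\Big)dt .$$

Therefore $|T(u)_i-u_i|\le\kappa^{-1}\sum_j\mathbf S_{ij}|u_j-u_i|$. The rows of $\mathbf S$ sum to at most one, so the square of the right side is at most $\kappa^{-2}\sum_j\mathbf S_{ij}(u_j-u_i)^2$. Sum over nodes and columns, and minimize over $\mathbf S$. ∎

We recall the contraction principle with an offset, together with its proof.

**Lemma 12 (Ledoux and Talagrand, 1991; Meir and Zhang, 2003).** *Let $c,\phi_i,g_i$ be real functions on a finite set, with $|\phi_i(b)-\phi_i(b')|\le|g_i(b)-g_i(b')|$ for all $i,b,b'$. For independent uniform signs $\epsilon_i$,*

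$$\mathbb E\max_b\Big\{c(b)+\sum_i\epsilon_i\phi_i(b)\Big\}\le\mathbb E\max_b\Big\{c(b)+\sum_i\epsilon_ig_i(b)\Big\}.$$

*Proof.* We replace one $\phi_i$ at a time. Condition on the other signs and absorb their terms into $c$. The expectation over $\epsilon_i$ is

$$\tfrac12\max_{b,b'}\{c(b)+c(b')+\phi_i(b)-\phi_i(b')\}\le\tfrac12\max_{b,b'}\{c(b)+c(b')+|g_i(b)-g_i(b')|\}.$$

By symmetry in $b$ and $b'$, the absolute value can be dropped. The result is the expectation with $g_i$ in place of $\phi_i$. ∎

The next lemma is the main step. Its supremum runs over all signals, with no smoothness constraint.

**Lemma 13.** *For every $\alpha>0$,*

$$\mathbb E\sup_{\mathbf H}\Big\{2\langle\boldsymbol\Xi,T(\mathbf H)-T(\mathbf F)\rangle-\alpha\|\mathbf H-\mathbf F\|_{\rm F}^2\Big\}\le\frac{2N\sigma^2}{\alpha\kappa^2d}.$$

*Proof.* The supremum splits over columns. Let $\xi,f,u$ be corresponding columns of $\boldsymbol\Xi,\mathbf F,\mathbf H$, and write $b^t=b^{f,t}$. We have

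$$(u_j-f_j)^2=\int_{\mathbb R}2|t-f_j|\,|b^{u,t}_j-b^t_j|\,dt .$$

By the definition of $T$, the supremum for this column is at most $2\int Z_t(\xi)\,dt$, where

$$Z_t(\xi)=\max_{b\in\{0,1\}^N}\Big\{\langle\xi,\psi(\mathbf Pb)-\psi(\mathbf Pb^t)\rangle-\alpha\sum_j|t-f_j|\,|b_j-b^t_j|\Big\}\ge0 .$$

Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Since $Z_t$ is convex, $\mathbb EZ_t(\xi)\le\mathbb EZ_t(\zeta)$. The coordinates of $\zeta$ are independent and symmetric. Condition on their absolute values and apply Lemma 12 with

$$\phi_i(b)=|\zeta_i|\big(\psi(\mathbf Pb)-\psi(\mathbf Pb^t)\big)_i,\qquad g_i(b)=\kappa^{-1}|\zeta_i|\big(\mathbf P(b-b^t)\big)_i .$$

With $\gamma=\kappa^{-1}\mathbf P^\top\zeta$, this gives

$$\mathbb EZ_t(\xi)\le\mathbb E\max_b\sum_j\Big\{\gamma_j(b_j-b_j^t)-\alpha|t-f_j|\,|b_j-b_j^t|\Big\}.$$

The maximum now splits over $j$. The $j$-th term is $(\gamma_j-\alpha|t-f_j|)_+$ for $t\ge f_j$, and $(-\gamma_j-\alpha|t-f_j|)_+$ for $t<f_j$. Its integral over $t$ is $\gamma_j^2/(2\alpha)$. By Tonelli's theorem, the column contributes at most

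$$\frac{\mathbb E\|\gamma\|_2^2}{\alpha}=\frac1{\alpha\kappa^2}\sum_i\mathbb E\zeta_i^2\sum_j\mathbf P_{ij}^2\le\frac2{\alpha\kappa^2d}\sum_i\mathbb E\xi_i^2 .$$

Summing over the columns proves the lemma. ∎

We now prove the theorem. Put $\hat e=\mathcal E(\widehat{\mathbf H},\widehat{\mathbf S})$. By Lemma 10,

$$\mathcal E_{h-\rho}(\mathbf F;\mathbf A)\le N\omega^2,\qquad\mathcal E_\tau(\widehat{\mathbf H};\mathbf G)\le\hat e .$$

Comparing the minimizer with $\mathbf F$ in Problem (3) gives

$$\|\widehat{\mathbf H}-\mathbf F\|_{\rm F}^2\le2\langle\boldsymbol\Xi,\widehat{\mathbf H}-\mathbf F\rangle-\lambda\hat e+\lambda N\omega^2 .$$

Split $\widehat{\mathbf H}-\mathbf F$ into $\widehat{\mathbf H}-T(\widehat{\mathbf H})$, $T(\widehat{\mathbf H})-T(\mathbf F)$ and $T(\mathbf F)-\mathbf F$. For the first part, Lemma 11 yields

$$2\langle\boldsymbol\Xi,\widehat{\mathbf H}-T(\widehat{\mathbf H})\rangle-\lambda\hat e\le\frac2\kappa\|\boldsymbol\Xi\|_{\rm F}\sqrt{\hat e}-\lambda\hat e\le\frac{\|\boldsymbol\Xi\|_{\rm F}^2}{\kappa^2\lambda}.$$

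Let $Z$ be the supremum in Lemma 13 with $\alpha=1/2$. Then

$$\tfrac12\|\widehat{\mathbf H}-\mathbf F\|_{\rm F}^2\le Z+\frac{\|\boldsymbol\Xi\|_{\rm F}^2}{\kappa^2\lambda}+2\langle\boldsymbol\Xi,T(\mathbf F)-\mathbf F\rangle+\lambda N\omega^2 .$$

The right side depends neither on the attack nor on the choice of minimizer. Its third term has mean zero, because $T(\mathbf F)-\mathbf F$ is deterministic. Taking expectations gives the first bound. The second follows from $1/\lambda\le1/d+\kappa\omega/\sigma$ and $\lambda\omega^2\le\sigma\omega/\kappa$. ∎

## Appendix C. Construction of Attacks from Kernels

The attacks in all our lower bounds are built in the same way. The nodes receive independent, identically distributed types $\theta_i$. Let $W$ and $W'$ be symmetric kernels on types with values in $[0,N/\Delta]$. Draw independent uniform variables $U_{ij}\in[0,1]$ for $i<j$, and set

$$\mathbf G_{ij}=1\{U_{ij}<\tfrac\Delta NW(\theta_i,\theta_j)\},\qquad\mathbf A_{ij}=1\{U_{ij}<\tfrac\Delta NW'(\theta_i,\theta_j)\}.$$

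A bar marks an independent type $\bar\theta$ and its components. We write $\bar{\mathbb E}$ for expectation over $\bar\theta$, and kernels without arguments are evaluated at $(\theta,\bar\theta)$.

**Lemma 14.** *Let $N\ge3$ and $\rho_0<\rho$. Suppose that every type $\theta$ satisfies*

$$\bar{\mathbb E}W=\bar{\mathbb E}W'=1,\qquad\bar{\mathbb E}|W-W'|\le2\rho_0 .$$

*With probability at least $1-8Ne^{-c\Delta}$, both graphs have minimum degree at least $\Delta/2$, and (2) holds at every node. If types carry labels and $h_0>h$, the event may also include the following: every node whose type satisfies $\bar{\mathbb E}[W1\{\bar y=y\}]\ge h_0$ shares its label with at least a fraction $h$ of its clean neighbors. Here $c>0$ depends only on $\rho-\rho_0$ and, in the labeled case, on $h_0-h$.*

*Proof.* Condition on $\theta_i$ and put $m=\Delta(N-1)/N$. The two degrees of $i$ are binomial with mean $m$. The number of common neighbors is binomial with mean $m\,\bar{\mathbb E}\min\{W,W'\}\ge(1-\rho_0)m$. For the labeled types in question, the number of clean neighbors with the same label is binomial with mean at least $h_0m$. By Chernoff's bound, each count is within $tm$ of its mean except with probability $2e^{-t^2m/3}$. Take a small enough constant $t$ and apply a union bound. ∎

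Each type will contain a feature $x\in\{\pm1\}$ and a *clean part*. The clean parts determine $W$ and the signal $F=\mathbb E[x\mid\text{clean part}]$. Condition on all clean parts and all $U_{ij}$. Then $\mathbf G$ and $\mathbf F$ are fixed, and the noise is independent and centered with variance at most one. After seeing $\mathbf X$, the attacker samples the remaining parts of the types from their conditional law. It outputs $\mathbf A$ if (2) holds, and $\mathbf G$ otherwise.

This is a valid instance whenever $(\mathbf G,\mathbf F)$ meets the required degree, smoothness and homophily conditions. Suppose that these conditions and (2) hold with probability $1-o(1)$. Conditioning on validity of $(\mathbf G,\mathbf F)$ then gives a distribution over instances within total variation distance $o(1)$ of the unmodified construction. For Theorems 6 and 8, it therefore suffices to analyze the unmodified construction.

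## Appendix D. Proof of Theorem 5 (Minimax Rate and Breakdown Point)

The upper bound follows from Theorem 3 and the estimator $\widehat{\mathbf H}=\mathbf X$. For the lower bounds, rescale so that $\sigma=1$.

Suppose that two random instances, with signals $\mathbf F$ and $\widetilde{\mathbf F}$, are both valid and give the same observation on an event $\Omega$. The two squared losses of any estimator then sum to at least $\frac12\|\mathbf F-\widetilde{\mathbf F}\|_{\rm F}^2$ on $\Omega$. Hence

$$\mathfrak M\ge\frac1{4N}\mathbb E\big[1_\Omega\|\mathbf F-\widetilde{\mathbf F}\|_{\rm F}^2\big]. \tag{5}$$

### D.1 On the Rate

On the complete graph with $d+1$ nodes, take an unknown constant signal and Gaussian noise. The minimax risk for a Gaussian mean gives $\mathfrak M\ge1/(d+1)$.

Define $a>0$ by $a^2=\min\{\rho\omega/(2\pi),\rho^2/16\}$, where we may assume $\omega>0$. It remains to prove $\mathfrak M\ge c(\rho)a^2$. This follows from the previous bound if $a^2\le1/d$, or if $d$ is bounded in terms of $\rho$. So assume that $a^2>1/d$ and that $d$ is large.

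Let $L=\rho/(2a)\ge2$. The clean part of a type is a uniform point $z$ on a circle of length $L$, and $F(z)=a\sin(2\pi z/L)$. The feature $x\in\{\pm1\}$ has conditional mean $F(z)$. The attacker moves the node to

$$z'=z+x\int_0^zF(t)\,dt .$$

The pair $(z,x)$ has density $(1+xF(z))/(2L)$. For fixed $x$, the map $z\mapsto z'$ is a bijection of the circle with derivative $1+xF(z)>0$. Hence $z'$ and $x$ are independent and uniform. Moreover, $|z'-z|\le aL/\pi$.

Set

$$W=L\,1\{\mathrm{dist}(z,\bar z)\le\tfrac12\},\qquad W'=L\,1\{\mathrm{dist}(z',\bar z')\le\tfrac12\}.$$

Both kernels have row mean one. They can differ only when $\mathrm{dist}(z,\bar z)$ is within $2aL/\pi$ of $1/2$. Thus $\bar{\mathbb E}|W-W'|\le8aL/\pi$, and Lemma 14 applies with $\rho_0=2\rho/\pi$. Take $\Delta=2d$ and $N=\lceil L\Delta\rceil\le d^{3/2}+1$. For large $d$, the event $\Omega$ of the lemma has probability at least $3/4$.

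Along a clean edge, $F$ changes by at most $\pi a/L=2\pi a^2/\rho\le\omega$. So this instance is valid on $\Omega$. The second instance has clean graph $\mathbf A$, signal zero, and no attack. It is valid on $\Omega$ because the features are independent of the points $z_i'$. Since $\mathbb EF^2=a^2/2$ and $F^2\le a^2$, inequality (5) gives $\mathfrak M\ge a^2/16$. This proves (i).

### D.2 On the Breakdown Point

If $h=1$, let $\beta=1$. Otherwise choose $2h-1<\beta<\min\{1,4\rho\}$. A type consists of independent uniform signs $y,\tilde y$ and a feature $x$. The feature equals $y$ when $y=\tilde y$, and is a fair sign otherwise. Then $\mathbb E[x\mid y]=y/2$ and $\mathbb E[x\mid\tilde y]=\tilde y/2$. Put

$$W=1+\beta y\bar y,\qquad\widetilde W=1+\beta\tilde y\bar{\tilde y},\qquad W'=\tfrac12(W+\widetilde W).$$

The first instance has clean part $y$ and clean kernel $W$. The second has clean part $\tilde y$ and clean kernel $\widetilde W$. Both have observed kernel $W'$.

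We have $\bar{\mathbb E}|W-W'|=\bar{\mathbb E}|\widetilde W-W'|=\beta/2$, so Lemma 14 applies to both instances with $\rho_0=\beta/4<\rho$. Each clean kernel puts mass $(1+\beta)/2$ on the node's own label. This exceeds $h$ when $h<1$, and when $h=1$ there are no clean edges between labels.

Take $\Delta=N/2$ and let $N\to\infty$. Both instances are valid with $\omega=0$ with probability $1-o(1)$. Since $\mathbb E(y/2-\tilde y/2)^2=1/2$, inequality (5) gives $\mathfrak M\ge1/8$. ∎

## Appendix E. Proof of Theorem 6 (Depth Barrier)

A type is a pair $(y,x)$, where the clean part $y$ is a uniform sign and $\mathbb E[x\mid y]=\mu y$. Let $\pi$ be its law. Define

$$u=\frac{y-\mu x}{1+\mu},\qquad W=1+y\bar y,\qquad W'=1+u\bar u .$$

Then $|u|\le1$, $|u-y|\le2\mu$ and $\mathbb E[u\mid x]=0$. So both kernels have row mean one, and $|W-W'|\le4\mu$. Lemma 14 applies with $\rho_0=2\mu<\rho$. The clean graph has no edges between labels. Part 2 follows from (4).

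**The ideal tree.** Consider a branching process whose root type has law $\pi$. A node of type $\theta$ makes $N-1$ independent trials. Each trial produces a child of type $\bar\theta$ with probability $\frac\Delta NW'(\theta,\bar\theta)\pi(\bar\theta)$.

We claim that the descendants of a node down to any depth $k$, marked only with their features, have a law that does not depend on the node's type. This is clear for $k=0$. Since $\mathbb E[\bar u\mid\bar x]=0$, a trial produces a child with a given feature with probability $\Delta/(2N)$, whatever $\theta$ is. By induction, the law of the marked tree below that child does not depend on the child's type. This proves the claim.

Hence the marked tree below the root is independent of the root's pair $(y,x)$. Every prediction of $y$ from this tree and $x$ has error at least $(1-\mu)/2$.

**The coupling.** Explore $\mathbf A$ by breadth-first search from a fixed node, processing all nodes within distance $K$. Processing a node reveals its edges and the types of its new neighbors. Stop if more than $m=N^{1/3}$ nodes have been discovered.

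Before each step, the undiscovered types are conditionally independent. Each has the law $\pi$ conditioned on having no edge to a processed node. That event has probability at least $1-2\Delta m/N$, so the conditional law is within $\ell_1$ distance $4\Delta m/N$ of $\pi$. Since edge probabilities are at most $2\Delta/N$, the trial for one undiscovered node can be coupled with an ideal trial except with probability $8\Delta^2m/N^2$.

At most $m$ trials remain, corresponding to nodes already discovered. The probability that one of them produces a new edge in either process is at most $4\Delta m/N$. So a step fails with probability at most $12\Delta^2m/N$, and there are at most $m$ steps.

The ideal tree of depth $K+1$ has expected size at most $2\Delta^{K+1}$. By Markov's inequality, the probability of failure or early stopping is at most

$$\frac{12\Delta^2m^2}N+\frac{2\Delta^{K+1}}m\le12N^{-1/21}+2N^{-4/21}.$$

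Given the explored tree, the identities of its non-root nodes are uniformly random, so they carry no information. This proves part 1. ∎

## Appendix F. Proof of Theorem 8 (Computational Barrier)

Each node will hold four signed variables, and its label will usually be the majority of their values. A parity constraint prevents ties, so the majority survives when the weight of one variable is reduced to zero. The attacker shifts these weights slightly. Afterwards, a node's feature is correlated only with a variable of weight zero, which the graph does not reveal. What remains visible is a noisy parity.

### F.1 On the Construction

Choose a rational $0<\varepsilon\le\min\{\eta,0.02\}/4$, and set

$$\varepsilon'=2\varepsilon(1-\varepsilon),\qquad r=\lceil1/\rho\rceil,\qquad R=4r+1,\qquad\delta=\mu R/2 .$$

Since $R\le4.2/\rho$ and $\mu\le\rho/9$, we have $\delta\le1/4$.

Take a star with a center and four arms of $r$ vertices each, and call its $R$ vertices *positions*. Let $t_j$ be the tip of arm $j$. Assign a probability vector $w(p)\in\mathbb R^4$ to each position as follows:

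- at the center, $w$ is uniform;
- at $t_j$, it is uniform on the three coordinates other than $j$;
- along each arm, it is interpolated linearly.

Adjacent positions have vectors at $\ell_1$ distance $1/(2r)$.

**Lemma 15.** *Let $\beta$ be a law on positions within total variation distance $1/R$ of the uniform law. There is a coupling of a uniform $p$ and $p'\sim\beta$ in which $p$ and $p'$ are always equal or adjacent.*

*Proof.* Let $B$ be a nonempty proper set of positions, and let $B^+$ consist of $B$ and its neighbors. The star is connected, so $|B^+|/R\ge|B|/R+1/R\ge\beta(B)$. This is Hall's condition, and the max-flow min-cut theorem gives the coupling. ∎

Draw a uniform secret $s\in\{\pm1\}^n$. A *literal* is a pair $\ell=(a,b)\in[n]\times\{\pm1\}$, with value $s(\ell)=bs_a$. Exactly $n$ literals have each value. Call $v\in\{\pm1\}^4$ *odd* if $\prod_jv_j=-1$, and *even* otherwise. An odd vector has coordinate sum $\pm2$.

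Given $s$, the types are drawn independently as follows.

1. Draw a uniform tuple $a=(a_1,\dots,a_4)$ of distinct indices. Independently, let $v$ be a uniform odd vector with probability $1-\varepsilon'$, and a uniform even vector otherwise. Set $b_j=v_js_{a_j}$ and $\ell_j=(a_j,b_j)$, so that $s(\ell_j)=v_j$.
2. If $v$ is odd, let $y=\frac12\sum_jv_j$. If $v$ is even, let $y$ be a fair sign. Draw an independent uniform position $p$. The clean part is $(a,v,y,p)$.
3. Draw $x\in\{\pm1\}$ with conditional mean $\mu y$.
4. If $v$ is even, set $p'=p$. If $v$ is odd, draw $p'$ given $(v,x,p)$ from the coupling of Lemma 15, with target law

$$\beta(q)=\frac{1+\delta x\sum_jv_j1\{q=t_j\}}{R(1+\mu xy)} .$$

The last expression is a probability law because $\delta\sum_jv_j=\mu Ry$. Lemma 15 applies, since its total variation distance from the uniform law is at most

$$\frac{4\delta+\mu R}{2R(1-\mu)}=\frac{3\delta}{R(1-\mu)}\le\frac1R .$$

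By construction,

$$\mathbb P(p',x\mid a,v)=\frac1{2R}\Big(1+\delta x\,1\{v\text{ odd}\}\sum_jv_j1\{p'=t_j\}\Big). \tag{6}$$

In particular, $p'$ is uniform and independent of $(a,v)$.

Let $\mathbf e_\ell$ be the standard basis of $\mathbb R^{2n}$, indexed by literals. Define

$$z=\sum_jw_j(p)\mathbf e_{\ell_j},\qquad z'=\sum_jw_j(p')\mathbf e_{\ell_j},\qquad W=2n\langle z,\bar z\rangle,\qquad W'=2n\langle z',\bar z'\rangle .$$

Both kernels are at most $2n=N/\Delta$. The graphs are generated as in Appendix C.

### F.2 On the Validity of the Instance

Fix $s$. Each $\ell_j$ is uniform over the $2n$ literals. It is independent of $p$, and it is also independent of $p'$. Thus every coordinate of $\mathbb Ez$ and $\mathbb Ez'$ equals $1/(2n)$, and both kernels have row mean one.

**Budget.** Given $(v,y,p,x,p')$, the literal $\ell_j$ is uniform over $n$ literals. Also, $\|w(p)-w(p')\|_1\le1/(2r)$. So $\|z-z'\|_1\le1/(2r)$, and every coordinate of $\mathbb E|z-z'|$ is at most $1/(2rn)$. Therefore

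$$\bar{\mathbb E}|W-W'|\le2n\big\langle|z-z'|,\bar{\mathbb E}\bar z\big\rangle+2n\big\langle z',\bar{\mathbb E}|\bar z-\bar z'|\big\rangle\le\frac3{2r}.$$

Lemma 14 applies with $\rho_0=3/(4r)<\rho$.

**Homophily.** We have $\mathbb Ey=0$ and $\mathbb E[yv_j]=(1-\varepsilon')/2$. Hence the $\ell$-th coordinate of $\mathbb E[yz]$ is $s(\ell)(1-\varepsilon')/(4n)$, and

$$\bar{\mathbb E}[W\bar y]=\tfrac12(1-\varepsilon')\langle w(p),v\rangle .$$

For odd $v$, the quantity $y\langle w(p),v\rangle$ equals $1/2$ at the center, and $1/3$ or $1$ at a tip. It is therefore at least $1/3$ at every position. This gives

$$\bar{\mathbb E}[W1\{\bar y=y\}]\ge\frac12+\frac{1-\varepsilon'}{12}>0.58 .$$

Since $\varepsilon'\le\eta/2$, at most $\eta N$ nodes are even with probability $1-o(1)$. By Lemma 14, the instance is valid with probability $1-o(1)$. Part 2 of the theorem follows from (4).

### F.3 On Simulation from Parity Samples

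The observation $(\mathbf A,\mathbf X)$ can be sampled from the pairs $(z'_i,x_i)$ alone.

**Lemma 16.** *For every $s$, a pair $(z',x)$ with the law above can be generated efficiently, without knowing $s$, from one 3-XOR sample with noise $\varepsilon$ and one 4-XOR sample with noise $\varepsilon'$.*

*Proof.* Draw $p'$ uniformly.

Suppose first that $p'$ is not a tip. By (6), $x$ is then a fair sign independent of the literals. Take the 4-XOR sample $(a,c)$ and draw $b\in\{\pm1\}^4$ uniformly subject to $\prod_jb_j=-c$. The values $v_j=b_js_{a_j}$ satisfy $\prod_jv_j=-e$, where $e$ is the noise of the sample. Given $(a,e)$, they are uniform in this parity class. So $(a,v)$ has the law in Step 1.

Suppose next that $p'=t_j$. Then $z'$ involves only the three literals other than $\ell_j$. They have uniform distinct indices and uniform signs, and they are independent of the parity of $v$. For odd $v$ we have $v_j=-\prod_{k\ne j}v_k$. By (6), the mean of $x$ given these three literals is

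$$-\delta(1-\varepsilon')\prod_{k\ne j}v_k .$$

Take the 3-XOR sample $(a,c)$, draw three uniform signs $b_k$, and draw $x$ with mean

$$-\frac{\delta(1-\varepsilon')}{1-2\varepsilon}\,c\prod_kb_k\in[-1,1].$$

Averaging over the noise of the sample gives the required conditional mean. ∎

### F.4 On Recovering the Secret from a Classifier

Suppose that part 1 fails. Then there are a polynomial-time classifier and a constant $c_0>0$ with the following property for infinitely many $n$. The output $g\in\{\pm1\}$ at a uniformly chosen node, whose label is $y$, satisfies

$$\mathbb E[yg]\ge\mu+c_0 .$$

**Step 1: predicting a parity.** Define

$$\varphi_{p',x}(v)=32R\cdot\mathbb P(v,p',x)\,\mathbb E[y\mid v,p',x].$$

This is a fixed rational-valued function that depends neither on $n$ nor on $s$.

Let $\mathbb E_0$ refer to a modified experiment. In it, the data $(a,b,p',x)$ of the chosen node are uniform and independent of everything else, while the other nodes are generated as before. There are $32R$ values of $(b,p',x)$, and the observation depends on the chosen node's type only through $(a,b,p',x)$. Writing $v_j=b_js_{a_j}$ and expanding $\varphi_{p',x}$ in the Fourier basis, we obtain

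$$\mathbb E[yg]=\mathbb E_0[\varphi_{p',x}(v)\,g]=\sum_{J\subseteq[4]}\mathbb E_0\Big[g\,\widehat\varphi_{p',x}(J)\prod_{j\in J}b_js_{a_j}\Big].$$

For odd $v$, we use (6) and $\mathbb E[yv_j\mid v\text{ odd}]=1/2$. For even $v$, we use $\mathbb E[y\mid v,p',x]=\mu x$. These give

$$\widehat\varphi_{p',x}(\emptyset)=x\Big[(1-\varepsilon')\frac\delta2\,1\{p'\text{ is a tip}\}+\varepsilon'\mu\Big].$$

So the term $J=\emptyset$ is at most $(1-\varepsilon')2\delta/R+\varepsilon'\mu=\mu$. Consequently, one fixed nonempty $J$ contributes at least $c_0/15$ for infinitely many $n$. The statistic $Y=g\,\widehat\varphi_{p',x}(J)\prod_{j\in J}b_j$ is bounded by $32R$ and satisfies

$$\mathbb E_0\Big[Y\prod_{j\in J}s_{a_j}\Big]\ge c_0/15 . \tag{7}$$

By Lemma 16, $Y$ can be computed in polynomial time from $N$ samples of each of the two kinds.

**Step 2: amplification.** Fix any secret and any target tuple of $|J|$ distinct indices. Apply a uniform permutation to the variables. Multiply the secret coordinatewise by a known uniform sign vector, and adjust the right sides of the samples to match. The new secret and the new target are independent and uniform, and the transformed samples are independent samples for the new secret.

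Complete the target to four distinct indices at random, compute $Y$, and undo the known signs. By (7), the resulting bounded statistic, multiplied by the target parity, has mean at least $c_0/15$.

Average over $O(\log n)$ independent batches of samples, using the same batches for all targets. Hoeffding's inequality and a union bound over at most $n^4$ targets show that all parities of order $|J|$ are recovered with probability $1-o(1)$. These determine the secret up to a global sign. The procedure uses $O(N\log n)=O(n\log^3n)$ samples of each kind.

**Step 3: using only 3-XOR samples.** Take an instance of Assumption 7 with $2n$ variables, and split the variables into two halves. With probability $1-o(1)$, a constant fraction of the samples lies entirely in the first half. These are 3-XOR samples for that half.

Another constant fraction has its first index in the second half and its other two indices in the first half. Group these samples by their first index and pair them in order within each group. At most $n$ remain unpaired. Discard a pair if its other four indices are not distinct, which happens with probability $O(1/n)$.

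Multiplying the right sides of a remaining pair cancels the shared variable. The results are independent 4-XOR samples for the first half, with noise $2\varepsilon(1-\varepsilon)=\varepsilon'$. They are also independent of the 3-XOR samples.

Thus, with probability $1-o(1)$, we have $\Omega(n\log^4n)$ samples of each kind, and Step 2 recovers the first half up to sign. Repeat with the halves exchanged, and guess the two signs. This outputs the whole secret with probability at least $1/4-o(1)$ for infinitely many $n$, contradicting Assumption 7. ∎
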